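# One Linear Feature Too Many: The Limits of Countering Misaligned Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can be accurate on its training distribution by relying on features that a human considers irrelevant. Wang et al. (2022) bound its error on a new distribution by its source error plus the fraction of correct predictions that can be overturned by perturbing these misaligned features. Their theory perturbs coordinates, whereas their experiments perturb frequencies. We ask how far the bound extends to linear features, in the favorable case of independent Gaussian pixels.

If the features form an orthonormal basis, Reimer's inequality gives the bound for every model. We show that one more feature destroys it. Add to the pixels any linear feature involving $p$ of them, such as their mean. Then there are a misaligned labeling function and a model for which the bound gives $O(p^{-\kappa})$, while the target error is at least $1/2-O(p^{-\kappa})$. Here $\kappa>0$ is an absolute constant. The failure occurs with exact, minimum-size active sets, under every tie-breaking rule, and with exhaustive perturbation.

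With $N$ linear features, the worst-case factor by which the bound overstates the accuracy on a class is $2^{\Theta(N)}$. Finally, replacing active sets of size $k$ by adaptively chosen sets of size at most $k^2$ restores the bound for all linear features.

## 1 Introduction

A common way to check whether a model relies on an irrelevant cue is to change the cue and see whether the prediction changes. Wang et al. (2022) turn this check into a generalization bound. They consider a human-aligned labeling function $f_h$ and a misaligned one $f_m$ that agree on the source distribution. At each sample, $f_m$ has an *active set*, a smallest set of features that determines its value. Let $c(\theta)$ be the fraction of training samples on which the model $\theta$ is correct but can be made wrong by perturbing that set. Their bound on the target error is

$$\epsilon_{\mathbf P_t}(\theta)\le \widehat\epsilon_{\mathbf P_s}(\theta)+c(\theta)+\phi(|\Theta|,n,\delta),\tag{1}$$

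where $\phi$ is the usual sampling term.

The features in (1) are coordinates. Many cues of interest are instead linear combinations of coordinates, such as brightness, a frequency component, or a direction in a representation. One perturbs such features by adding multiples of the corresponding vectors. For Gaussian inputs this looks safe, because the perturbed and unperturbed components of the input are independent. That reasoning, however, assumes that the active set is the same at every sample.

A toy example shows what can happen otherwise. Take three pixels $v_0,v_1,v_2$, a large number $L$, and the features

$$Lv_1,\qquad Lv_2,\qquad v_0-L(v_1+v_2).$$

They sum to $v_0$, but any two reveal almost nothing about $v_0$. Read one bit from the fractional part of each, and let $f_m$ be the majority of the three bits. The majority is correlated with the parity of the bits, so it carries information about $v_0$. Yet two bits always settle a majority, and moderate perturbations of two of these features barely move $v_0$. A model can therefore learn about $f_m$ from $v_0$ without being noticed.

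In this paper, we amplify this leak until the model recovers almost all of $f_m$. We then show that a single feature beyond the pixels is enough to do so, and that any feature with many nonzero entries will serve.

## 2 Related Work

**Countering Linear Features.** Removing a fixed subspace is a standard way to discard an unwanted concept (Ravfogel et al., 2020; Belrose et al., 2023). Kumar et al. (2022) show that removal can fail when the subspace is estimated by a probe. Slack et al. (2020) fool perturbation-based explanations with a model that behaves differently on unusual inputs, and our model uses their device. The sample complexity of learning under given perturbations is studied by Montasser (2026) and by Hanneke and Shaeiri (2026).

**Disjoint Occurrence.** Reimer (2000) proved a conjecture of van den Berg and Kesten (1985) that bounds the probability that two events are forced by disjoint sets of independent coordinates. Extensions cover continuous coordinates (Arratia et al., 2018) and events forced only with high probability (Goldstein and Rinott, 2016). These results all concern one coordinate system.

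**Sets Made of Lines.** Following Nikodym (1927), Davies (1952) showed that a measurable planar set can be enlarged by a null set into a union of lines. Such constructions use infinitely many directions. They also cannot treat both classes of a planar classifier at once, since nonparallel lines cross. Covering codes play a similar role in hat-guessing problems (Lenstra and Seroussi, 2002). Our construction is in this spirit. Its other borrowed ingredients are secret sharing with a simple reconstruction function (see Bogdanov et al., 2016) and estimation from phases at several frequencies (Kitaev, 1995).

**Relation to Previous Works.** Our failure involves no estimation: $f_m$ is known, its active sets are exact, and all perturbations are tried. Under these conditions, Reimer's inequality rules out any failure for coordinates, even for models that detect unusual inputs. To our knowledge, it was not known that one additional direction removes this protection. Our constructions also show that Reimer's inequality for Gaussian measure does not extend from disjoint coordinates to orthogonal subspaces, with any constant factor.

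## 3 Generalization Understanding of Countering Linear Features

**Roadmap.** We first define active sets of linear features and prove the bound for orthonormal ones. We then state the two constructions that break it and compare them with what can be guaranteed. All proofs are in the appendix.

### 3.1 Notations & Background

An input is a pair $(w,v)$. The real vector $w$ holds the human-aligned features, and $v\in\mathbb R^d$ holds the rest, which we call *pixels*. The labeling functions $f_h(w)$ and $f_m(v)$ take both values in $\{0,1\}$ with positive target probability. The label is $y=f_h(w)$. With $\gamma$ the standard Gaussian measure on $\mathbb R^d$, we assume the following throughout.

- **B1: Independent Target.** Under $\mathbf P_t$, the vector $v$ has law $\gamma$ and is independent of $w$.
- **B2: Misaligned Source.** Under $\mathbf P_s$, the vector $w$ has the same law as under $\mathbf P_t$. Given $w$, the vector $v$ has law $\gamma$ conditioned on $f_m(v)=y$.

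A *dictionary* $\mathcal U$ is a finite set of vectors spanning $\mathbb R^d$. Each $u\in\mathcal U$ defines the feature $\langle u,v\rangle$, and the pixels correspond to the standard basis vectors $e_j$. A set $S\subseteq\mathcal U$ is *sufficient* at $v$ if $f_m$ is constant on $v+S^\perp$. An *active set* $\mathcal A(v)$ is a sufficient set of minimum size. This follows the verbal definition of Wang et al.; their displayed formula does not itself enforce sufficiency.

A sample $(w,v)$ is *certified* if

$$\theta(w,z)=y\quad\text{for all }z\in v+\operatorname{span}\mathcal A(v).$$

Thus $\widehat\epsilon_{\mathbf P_s}(\theta)+c(\theta)$ is the fraction of training samples that are not certified. We compare

$$\mathrm{cert}_y=\mathbf P_s(\text{certified}\mid y)\qquad\text{with}\qquad \mathrm{acc}_y=\mathbf P_t(\theta=y\mid y).$$

Models and labeling functions are Borel, and measures are completed. Ties between active sets are broken by any universally measurable rule, such as a fixed order.

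Wang et al. also make an assumption **A3**. At each correctly classified sample, it requires $\theta$ to be constant either on the inputs sharing the sample's active $f_h$-features or on those sharing its active $f_m$-features. In our setting, every set of the first kind meets every set of the second kind, so the two alternatives cannot occur at samples with opposite labels. A model that is correct somewhere on each class must then take the same alternative at all its correct samples. Since this excludes models that mix the two kinds of evidence, we do not assume **A3**.

### 3.2 Generalization Error Bound for Orthonormal Features

**Theorem 3.1.** *Suppose there are $K$ orthonormal bases of $\mathbb R^d$ such that, for every $v$, the span of $\mathcal A(v)$ is a coordinate subspace of one of them. Then every model satisfies*

$$\mathrm{cert}_y\le K\cdot\mathrm{acc}_y\qquad(y=0,1).$$

*If $K=1$ and $\Theta$ is finite, then with probability at least $1-\delta$ over $n$ i.i.d. source samples, (1) holds for all $\theta\in\Theta$ with $\phi=\sqrt{\log(|\Theta|/\delta)/(2n)}$.*

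This is a direct application of Reimer's inequality. The case $K=1$ covers pixels alone, frequencies alone, and any dictionary with a fixed active set. In these cases, (1) needs no assumption on the model.

### 3.3 Failure of the Bound

We say that a dictionary containing the pixels *fails at level $\varepsilon$* if some pixel $v_0$ has the following property. Take any $f_h$ and any $\beta\in[2\varepsilon,1/2]$, and define $b$ by $\gamma(v_0>b)=\beta$. Then there are $f_m$ and $\theta$ such that:

1. each of $f_m$ and $\theta$ agrees with $\mathbb I[v_0>b]$ with target probability at least $1-\varepsilon$;
2. $\mathrm{acc}_1\le\beta+\varepsilon$ and $\mathrm{acc}_0\le1-\beta+\varepsilon$;
3. $\mathrm{cert}_0,\mathrm{cert}_1\ge1-2\varepsilon/\beta$, however ties between active sets are broken.

**Theorem 3.2 (The Curse of One Extra Feature).** *There are absolute constants $C,\kappa>0$ such that, for every vector $u\in\mathbb R^d$ with $p\ge2$ nonzero entries, the dictionary consisting of the pixels and $u$ fails at level $Cp^{-\kappa}$.*

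Intuitively, with $\beta=1/2$, the model reads one irrelevant pixel and performs at chance on the target. Nevertheless, for $\Theta=\{\theta\}$, the right side of (1) converges to at most $4\varepsilon$ as $n$ grows. The vector $u$ may be the mean brightness or a Fourier mode.

Changing the formula for $c(\theta)$ does not help at moderate sample sizes. With probability at least $1-4n\varepsilon$, the model agrees with $f_h$ on every perturbation of every training sample. No statistic of those predictions can then tell the two apart.

The active sets in Theorem 3.2 may be large. If more extra features are allowed, a dictionary of size $O(\log(1/\varepsilon))$ suffices.

**Theorem 3.3.** *There are absolute constants $C,\kappa>0$ such that, for every $q\ge1$, some dictionary of $3q+1$ vectors in $\mathbb R^{2q+1}$ fails at level $Ce^{-\kappa q}$.*

### 3.4 In Comparison to What Can Be Guaranteed

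Let $K^*(\mathcal U)$ be the smallest constant such that $\mathrm{cert}_y\le K^*(\mathcal U)\,\mathrm{acc}_y$ for all labeling functions, models and tie-breaking rules.

**Corollary 3.4.**

*(a) If $\mathcal U$ consists of the pixels and one vector with $p$ nonzero entries, then $p^{\Omega(1)}\le K^*(\mathcal U)\le2^p$ as $p\to\infty$.*

*(b) The supremum of $K^*(\mathcal U)$ over dictionaries of at most $N$ vectors is $2^{\Theta(N)}$.*

Thus, with one extra feature, the bound survives up to a constant factor if and only if that feature involves a bounded number of pixels. Part (b) shows that the exponential rate in Theorem 3.3 is optimal.

The polynomial rate in Theorem 3.2 is also optimal for the mechanism we use, which is to keep the decisive pixel out of the perturbed subspace.

**Proposition 3.5.** *In the dictionary of Theorem 3.2, let $v_0$ be a pixel whose weight in $u$ has the smallest nonzero magnitude. Suppose $f_m$ differs from $\mathbb I[v_0>0]$ on a set of Gaussian measure at most $\varepsilon$. Then*

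$$\gamma\{v: e_0\notin\operatorname{span}\mathcal A(v)\}\le4p\sqrt\varepsilon.$$

In our construction the left side is at least $1-\varepsilon$. Any such construction must have $\varepsilon=\Omega(p^{-2})$.

## 4 A Method to Counter Linear Features

Choosing an active set requires looking at features outside it, and our constructions exploit this. A remedy is to choose features using only the values of those already chosen. For an affine subspace $\Lambda$, let $\gamma_\Lambda$ be $\gamma$ conditioned on $\Lambda$.

**Algorithm 1: adaptive perturbation set for a sample $v$.**

1. Set $S=\emptyset$.
2. Let $\Lambda=v+S^\perp$. If $f_m$ is $\gamma_\Lambda$-almost surely constant, return $S$.
3. Draw $v'$ from $\gamma_\Lambda$ conditioned on $f_m(v')=1$. Add $\mathcal A(v')$ to $S$ and go to step 2.

**Theorem 4.1.** *Let $\mathcal U$ be any dictionary, and suppose all active sets have size at most $k$. Then Algorithm 1 returns at most $k^2$ features. If its output replaces $\mathcal A(v)$ in the definition of a certified sample, then every model satisfies $\mathrm{cert}_y\le\mathrm{acc}_y$, where the probability includes the algorithm's randomness.*

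The size bound adapts the classical conversion of certificates into decision trees (Blum and Impagliazzo, 1987; Zhang and Shi, 2010, for parities). We make no claim about running time.

## 5 Discussion

**The results limit extensions of the original bound.** Wang et al. state (1) for coordinates and under **A3**, so our examples do not contradict their statement. Under **B1** and **B2**, assumption **A3** can be dropped for coordinates, but this stronger statement does not survive one additional dense feature.

**What happens with all pixels and all frequencies?** Our active sets remain sufficient and minimal under inclusion in every larger dictionary. The failure therefore persists if such sets are accepted as active sets. We have not shown that they still have minimum size.

**Some quantitative questions remain open.** Our exponents $\kappa$ are very small, and we have not optimized them. Corollary 3.4(a) leaves a gap between polynomial and exponential growth. We also do not know whether $k^2$ is necessary in Theorem 4.1.

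## 6 Conclusion

We studied whether robustness to perturbations of misaligned linear features implies accuracy on the target distribution. For Gaussian pixels and orthonormal features, it does so for every model. After one dense feature is added, a model can pass the check on almost every sample and still perform at chance. Choosing the perturbed features adaptively restores the guarantee, at a cost of at most squaring their number.

## Appendix A: Proofs of Theoretical Discussions

All implied constants are absolute. We write $\mathbb T=\mathbb R/\mathbb Z$ and $\kappa_0=1/15000$.

### A.1 Lemma A.1 and Proof

Let $\sigma:\mathbb T\to\{\pm1\}$ equal $1$ on $[0,1/2)$ and $-1$ elsewhere. For $\alpha\in\mathbb T^3$, let $g(\alpha)$ be the majority of $\sigma(\alpha_1),\sigma(\alpha_2),\sigma(\alpha_3)$.

**Lemma A.1.**

*(a) At every $\alpha$, some coordinate can be changed arbitrarily without changing $g$.*

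*(b) Suppose $a\ne a'$ and $\alpha_a+\alpha_{a'}\ne0$. For each of the open arcs $(0,1/2)$ and $(1/2,1)$, some $t$ puts both $\alpha_a-t$ and $\alpha_{a'}+t$ in that arc. Hence such moves give $g$ either value.*

*(c) If $\alpha_1,\alpha_2$ are independent and uniform, and $\alpha_3=\xi-\alpha_1-\alpha_2$, then*

$$\mathbb E\,g(\alpha)=\psi(\xi):=\frac8{\pi^3}\sum_{k\ge1\text{ odd}}\frac{\sin(2\pi k\xi)}{k^3}.$$

*Proof.* (a) Two of the three signs agree, so the third is irrelevant.

(b) Let $\eta\in(0,1)$ represent $\alpha_a+\alpha_{a'}$. We can make both coordinates equal to $\eta/2$, or both equal to $(\eta+1)/2$.

(c) The majority of three signs is $(s_1+s_2+s_3-s_1s_2s_3)/2$. Each $\alpha_a$ is uniform, so $\mathbb E g=-\frac12(\sigma*\sigma*\sigma)(\xi)$. The $k$th Fourier coefficient of $\sigma$ is $2/(\pi\mathrm ik)$ for odd $k$ and zero for even $k$. Cubing gives the formula. ∎

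### A.2 Lemma A.2 and Proof

A *sharing* of $Y\sim N(0,1)$ is a family $(Z_{ia})_{i\le q,\,a\le3}$, jointly Gaussian with $Y$, such that

- $Z_{i1}+Z_{i2}+Z_{i3}=Y$ for every $i$;
- given $Y$, the covariance matrix of $(Z_{i1},Z_{i2})_{i\le q}$ is at least $qI$.

Given real frequencies $\omega_i$ and offsets $\varphi_i$, define phases and bits by

$$\alpha_{ia}=\omega_iZ_{ia}+\varphi_i/3\pmod 1,\qquad G_i=g(\alpha_{i1},\alpha_{i2},\alpha_{i3}).\tag{2}$$

**Lemma A.2.** *For every $q\ge1$ and $b\in\mathbb R$, there are frequencies that are linearly independent over $\mathbb Q$, offsets, and a function $F:\{\pm1\}^q\to\{0,1\}$ such that every sharing satisfies*

$$\Pr\big(F(G)\ne\mathbb I[Y>b]\big)=O(e^{-\kappa_0q}).$$

*Proof.* We will take all $\omega_i\ge1$. Given $Y$, the law of $(\alpha_{i1},\alpha_{i2})_{i\le q}$ then has Fourier coefficient at $k\in\mathbb Z^{2q}$ of modulus at most $e^{-2\pi^2q|k|^2}$. Its density therefore differs from $1$ by at most

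$$(1+3e^{-19q})^{2q}-1\le e^{-q}.$$

At an additive cost of $e^{-q}$, we may treat these phases as exactly uniform. By Lemma A.1(c), the $G_i$ are then independent given $Y$, with means $\psi(\omega_iY+\varphi_i)$. This law does not depend on the sharing.

Let $W=\lceil e^{\kappa_0q}\rceil$. Draw the $\omega_i$ uniformly from $[W,2W]$ and the $\varphi_i$ uniformly from $[0,1)$, all independently. Let $\widehat Y$ be the smallest maximizer of

$$M(t)=\frac1q\sum_{i=1}^qG_i\sin\big(2\pi(\omega_it+\varphi_i)\big)$$

over the multiples of $1/(8W)$ in $[-W,W]$. This grid has at most $17W^2$ points.

Fix $Y$ and $t$. The summands are i.i.d. and lie in $[-1,1]$. Averaging over $\varphi_i$ shows that their mean is

$$\frac4{\pi^3}\,\mathbb E_\omega\cos\big(2\pi\omega(Y-t)\big).$$

If $|Y-t|\le1/(16W)$, the cosine is at least $1/\sqrt2$, so the mean exceeds $0.09$. If $|Y-t|\ge1/W$, integrating over $\omega$ bounds the average cosine by $1/\pi$, so the mean is below $0.05$.

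By Hoeffding's inequality, $M(t)$ deviates from its mean by more than $0.02$ with probability at most $2e^{-q/5000}$. When $|Y|\le W$, some grid point lies within $1/(16W)$ of $Y$. Therefore

$$\Pr\big(|\widehat Y-Y|\ge1/W\big)\le W^{-2}+34W^2e^{-q/5000}=O(e^{-\kappa_0q}).$$

By Markov's inequality, twice this bound holds for a set of parameters $(\omega,\varphi)$ of positive measure. Fix a member of this set whose frequencies are linearly independent over $\mathbb Q$, and put $F=\mathbb I[\widehat Y>b]$. The claim follows because $\Pr(|Y-b|\le1/W)\le1/W$. ∎

In both constructions, $Y=v_0$ and the shares are linear functions of $v$. We call $v$ *generic* if $\alpha_{ia}+\alpha_{ia'}\ne0$ for all $i$ and all $a\ne a'$. Almost every $v$ is generic, because each sum of two shares from one triple has positive variance. We call $J\subseteq\{1,\dots,q\}$ *free at $v$* if no change to the bits $(G_i)_{i\in J}$ alters $F(G(v))$. The empty set is always free.

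### A.3 Lemma A.3 and Proof

**Lemma A.3.** *Let $\gamma(v_0>b)=\beta\in[2\varepsilon,1/2]$. Suppose $f_m$ and Borel sets $\mathcal N,E\subseteq\mathbb R^d$ satisfy $\gamma(E)\le\varepsilon$ and the following. Every $v\notin E$ lies in $\mathcal N$, and every active set $S$ at such a $v$ satisfies*

$$\mathbb I[z_0>b]=f_m(v)\quad\text{for all }z\in\mathcal N\cap(v+\operatorname{span}S).$$

*Then properties 1–3 of Section 3.3 hold for the model*

$$\theta(w,v)=\begin{cases}\mathbb I[v_0>b],&v\in\mathcal N,\\ f_h(w),&v\notin\mathcal N.\end{cases}$$

*Proof.* Taking $z=v$ shows that $f_m=\theta=\mathbb I[v_0>b]$ outside $E$. This gives property 1. It also gives property 2, since $v$ is independent of $y$ under $\mathbf P_t$.

A source sample has $f_m(v)=f_h(w)$, so it is certified whenever $v\notin E$. Both labels satisfy $\gamma(f_m=y)\ge\beta-\varepsilon\ge\beta/2$. Hence $\mathbf P_s(v\in E\mid y)\le2\varepsilon/\beta$. ∎

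### A.4 Theorem 3.1 and Proof

For Borel sets $A,B\subseteq\mathbb R^d$, let $A\square B$ consist of the points $v$ for which some set $I$ of coordinates has the following property. Every point agreeing with $v$ on $I$ lies in $A$, and every point agreeing with $v$ off $I$ lies in $B$.

We use Reimer's inequality in the form given by Goldstein and Rinott (2016, Proposition 1.1). For every product probability measure $\mu$, the set $A\square B$ is measurable in the completion, and $\mu(A\square B)\le\mu(A)\mu(B)$.

*Proof.* Fix $w$ with label $y$. Put $A=\{f_m=y\}$ and $B=\{v:\theta(w,v)=y\}$. Suppose that $v\in A$ and that $(w,v)$ is certified, and let $V=\operatorname{span}\mathcal A(v)$. Then $v+V^\perp\subseteq A$ and $v+V\subseteq B$. So $v\in A\square B$ with respect to one of the $K$ bases.

The measure $\gamma$ is a product measure in each of these bases. Hence such points $v$ have measure at most $K\gamma(A)\gamma(B)$. Dividing by $\gamma(A)$ and averaging over $w$ proves the first claim.

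The two distributions have the same label probabilities. For $K=1$, the target error is therefore at most the probability that a source sample is not certified. Hoeffding's inequality and a union bound over $\Theta$ give (1). ∎

### A.5 Theorem 3.2 and Proof

*Proof.* Failure at a level above $1/4$ is vacuous, so we may assume $p\ge10$. Index the pixels so that $u_0$ is a nonzero entry of smallest magnitude, and rescale so that $u_0=1$. Set

$$q=\lfloor\log_9(p-1)\rfloor,\qquad r=\lfloor(p-1)/3^q\rfloor\ge3^q.$$

Divide the other $p-1$ pixels in the support of $u$ into *blocks* $I_\tau$ of size $r$, indexed by $\tau\in\{1,2,3\}^q$, and $\ell<3^q$ *leftover* pixels. Thus $p=1+r3^q+\ell$ and $\ell<r$.

**Step 1: the misaligned function.** Define

$$X_\tau=\sum_{j\in I_\tau}u_jv_j,\qquad T=v_0+\sum_\tau X_\tau,\qquad Z_{ia}=\frac T3-\sum_{\tau:\,\tau_i=a}X_\tau.$$

Note that $T$ is $\langle u,v\rangle$ minus the contribution of the leftover pixels. The $X_\tau$ are independent of each other and of $v_0$, with variances $D_\tau=\sum_{j\in I_\tau}u_j^2\ge r$.

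We check that $Z$ is a sharing of $v_0$. Each triple sums to $v_0$. Take real coefficients $\lambda_{ia}$ with $\lambda_{i3}=0$, and let $\bar\lambda_i=(\lambda_{i1}+\lambda_{i2})/3$. Then

$$\operatorname{Var}\Big(\sum_{i,a}\lambda_{ia}Z_{ia}\,\Big|\,v_0\Big)=\sum_\tau D_\tau\Big(\sum_i(\bar\lambda_i-\lambda_{i\tau_i})\Big)^2\ge r3^q\sum_i\frac{\lambda_{i1}^2+\lambda_{i2}^2}{9}.$$

The inequality uses that the digits of a uniform $\tau$ are independent, and that $\lambda_{i\tau_i}$ has variance $(\lambda_{i1}^2+\lambda_{i2}^2)/3-\bar\lambda_i^2$. Finally, $r3^q/9\ge9^{q-1}\ge q$.

Take $F$ and the parameters in (2) from Lemma A.2. Choose $R$ with $\gamma(|T|>R)\le e^{-q}$, and define

$$f_m(v)=\begin{cases}1,&T>R,\\ F(G(v)),&|T|\le R,\\ 0,&T<-R.\end{cases}$$

This function differs from $\mathbb I[v_0>b]$ on a set of measure $O(e^{-\kappa_0q})$.

**Step 2: a small sufficient set.** Fix a generic $v$ with $|T|\le R$. Let $J^*$ be a largest free set at $v$, and put $j^*=|J^*|$. For each $i\notin J^*$, Lemma A.1(a) gives an index $a_i$ such that changing $Z_{ia_i}$ alone cannot change $G_i$. Let $O^*$ be the union of the $3^{j^*}$ blocks with $\tau_i=a_i$ for all $i\notin J^*$.

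Consider the set consisting of $u$, the leftover pixels, and the block pixels outside $O^*$. These features determine $T$. They also determine $Z_{ia}$ whenever $i\notin J^*$ and $a\ne a_i$. They therefore force $G_i$ for all $i\notin J^*$, and so the set is sufficient. Consequently, every active set $S$ at $v$ satisfies

$$|S|\le p-r3^{j^*}.\tag{3}$$

**Step 3: every active set omits pixel $0$ and a whole block.** Let $S$ be an active set at this $v$. The linear function $T$ is constant on $v+S^\perp$. Otherwise it would take values above $R$ and below $-R$ there, contradicting sufficiency. So the coefficient vector of $T$ lies in $\operatorname{span}S$.

This vector has $p-\ell$ nonzero entries, and $p-\ell>|S|$ by (3). Hence some pixel in its support is missing from $S$. Comparing entries at that pixel shows that $u\in S$ and that $u$ has coefficient $1$ in the expansion. Comparing entries at the leftover pixels then shows that they all belong to $S$.

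Let $O$ be the set of block pixels missing from $S$. We have shown that

$$|S|\ge p-|O|+\mathbb I[e_0\in S].\tag{4}$$

Let $J$ be the set of indices $i$ such that $O$ meets two blocks with different $i$th digits. We claim that $J$ is free.

For each $i\in J$, choose pixels $j,j'\in O$ whose blocks have $i$th digits $a\ne a'$. Put

$$\Delta_i=e_j/u_j-e_{j'}/u_{j'}\in S^\perp.$$

Adding $t\Delta_i$ to the input has the following effects:

- $T$ is unchanged, and so is every triple of shares with index outside $J$;
- $Z_{ia}$ decreases by $t$ and $Z_{ia'}$ increases by $t$;
- every other share changes by $0$, $t$ or $-t$.

Since the frequencies are linearly independent over $\mathbb Q$, Kronecker's theorem says that $\{(\omega_1t,\dots,\omega_qt):t\in\mathbb R\}$ is dense in $\mathbb T^q$. Prescribe any signs for $(G_i)_{i\in J}$. For each $i\in J$, choose $t_i$ so that $\omega_it_i$ is close to the shift given by Lemma A.1(b), while $\omega_kt_i$ is close to $0$ in $\mathbb T$ for all $k\ne i$.

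The arcs in that lemma are open. With close enough approximations, the point $v+\sum_{i\in J}t_i\Delta_i$ therefore has the prescribed bits on $J$. Its other bits and its value of $T$ are those of $v$. Since $S$ is sufficient, $F$ has the same value there as at $v$. This proves the claim.

The set $O$ lies within $3^{|J|}$ blocks, so $|O|\le r3^{|J|}\le r3^{j^*}$. Together with (3) and (4), this forces equality throughout. Thus $e_0\notin S$, and $O$ is a nonempty union of whole blocks.

**Step 4: the model.** Let

$$\mathcal N=\{v:|X_\tau|\le q\sqrt{D_\tau}\text{ for all }\tau\}.$$

Its complement has measure at most $2\cdot3^qe^{-q^2/2}=O(e^{-q})$.

Take $v$ and $S$ as in Step 3, and a block $I_\tau\subseteq O$. Any $z\in v+\operatorname{span}S$ equals $v+\lambda u$ plus a combination of pixels in $S$. Since pixel $0$ and the block $I_\tau$ are missing from $S$,

$$z_0-v_0=\lambda,\qquad X_\tau(z)-X_\tau(v)=\lambda D_\tau.$$

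If $v,z\in\mathcal N$, it follows that

$$|z_0-v_0|\le 2q/\sqrt{D_\tau}\le2q\,3^{-q/2}.$$

Let $E$ consist of the points $v$ for which at least one of the following holds:

- $v$ is not generic, or $|T|>R$, or $v\notin\mathcal N$;
- $f_m(v)\ne\mathbb I[v_0>b]$;
- $|v_0-b|\le2q\,3^{-q/2}$.

Then $\gamma(E)=O(e^{-\kappa_0q})=O(p^{-\kappa_0/\ln9})$, uniformly in $b$. Lemma A.3 completes the proof. ∎

### A.6 Theorem 3.3 and Proof

*Proof.* Name the pixels $v_0$ and $v_{i1},v_{i2}$ for $i\le q$. Let $L=e^q$, and add to the pixels the vectors $u_i=e_0-L(e_{i1}+e_{i2})$. Call $\{e_{i1},e_{i2},u_i\}$ the $i$th *group*. The features

$$Z_{i1}=Lv_{i1},\qquad Z_{i2}=Lv_{i2},\qquad Z_{i3}=\langle u_i,v\rangle$$

form a sharing of $v_0$. Put $f_m=F(G)$, with $F$ from Lemma A.2.

Fix a generic $v$, and let $j^*$ be the size of a largest free set. By Lemma A.1(a), two suitable vectors from each group outside that set are sufficient. So an active set $S$ has size at most $2(q-j^*)$.

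Let $J$ index the groups with at most one vector in $S$. For $i\in J$, we can move within the plane of $e_{i1},e_{i2}$, orthogonally to $S$, so that two shares of group $i$ change by opposite amounts. This move leaves all other shares fixed. By Lemma A.1(b) and sufficiency, $J$ is free. Hence

$$|S|\ge2(q-|J|)\ge2(q-j^*).$$

Equality must hold, so $e_0\notin S$ and no group lies entirely in $S$.

Let $\mathcal N=\{v:|v_{ia}|\le q\text{ for all }i\le q,\ a\le2\}$, whose complement has measure $O(e^{-q})$. Suppose $v,z\in\mathcal N$ and $z-v\in\operatorname{span}S$. Let $\lambda_i$ be the coefficient of $u_i$ in $z-v$. If $u_i\in S$, then some $e_{ia}\notin S$, and $z_{ia}-v_{ia}=-L\lambda_i$. Thus $|\lambda_i|\le2q/L$ for all $i$, and

$$|z_0-v_0|=\Big|\sum_i\lambda_i\Big|\le2q^2e^{-q}.$$

Let $E$ consist of the points that are not generic, lie outside $\mathcal N$, have $f_m(v)\ne\mathbb I[v_0>b]$, or have $|v_0-b|\le2q^2e^{-q}$. Then $\gamma(E)=O(e^{-\kappa_0q})$, and Lemma A.3 applies. ∎

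### A.7 Corollary 3.4 and Proof

*Proof.* Suppose a dictionary fails at level $\varepsilon\le1/16$. Taking $\beta=\sqrt\varepsilon$ gives $\mathrm{cert}_1\ge1/2$ and $\mathrm{acc}_1\le2\sqrt\varepsilon$. Hence $K^*\ge1/(4\sqrt\varepsilon)$, and the lower bounds follow from Theorems 3.2 and 3.3.

For the upper bounds we apply Theorem 3.1. A dictionary of $N$ vectors has at most $2^N$ spans of subsets, each a coordinate subspace of some orthonormal basis. This proves (b).

For (a), take each subset $I$ of the support of $u$. Choose an orthonormal basis that is adapted to $\operatorname{span}(\{u\}\cup\{e_j:j\in I\})$ and contains the pixels outside the support. When $I$ is the whole support, choose the standard basis. These $2^p$ bases cover the spans of all subsets of the dictionary. ∎

### A.8 Proposition 3.5 and Proof

*Proof.* Rescale so that $u_0=1$. Let $S=\mathcal A(v)$ and suppose $e_0\notin\operatorname{span}S$. If $u\notin S$, then $e_0\in S^\perp$. If $u\in S$, then another pixel $j$ in the support of $u$ is missing from $S$, and $e_0-e_j/u_j\in S^\perp$. In either case, $f_m$ is constant on a line through $v$ in one of $p$ fixed directions $e_0-\rho e_j$, with $|\rho|\le1$.

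Fix one such direction and one label. Let $A$ be the union of the lines in that direction on which $f_m$ equals that label. The standard normal variable $\zeta=(\rho v_0+v_j)/\sqrt{1+\rho^2}$ is constant on each line. Given the line, $v_0>0$ has probability $\Phi(\rho\zeta)$, where $\Phi$ is the normal distribution function.

Each sign of $v_0$ therefore has conditional probability at least $\Phi(-|\zeta|)$. This quantity is uniform on $[0,1/2]$, so

$$\varepsilon\ge\mathbb E\big[\mathbb I_A\,\Phi(-|\zeta|)\big]\ge\gamma(A)^2/4.$$

Summing $\gamma(A)\le2\sqrt\varepsilon$ over the $p$ directions and two labels proves the claim. ∎

### A.9 Theorem 4.1 and Proof

*Proof.* For $z\in\Lambda$, write $V_z=\operatorname{span}(S\cup\mathcal A(z))$. Call $\dim V_z-\dim\operatorname{span}S$ the *deficit* of $z$. Initially it is at most $k$.

Consider a round of step 3 and any $z\in\Lambda$ with $f_m(z)=0$. The affine subspaces $z+V_z^\perp$ and $v'+V_{v'}^\perp$ lie in $\Lambda$. They carry different labels, so they are disjoint. It follows that $V_z^\perp+V_{v'}^\perp$ is a proper subspace of $S^\perp$. Equivalently, $V_z\cap V_{v'}$ strictly contains $\operatorname{span}S$. The new deficit of $z$ is $\dim V_z-\dim(V_z\cap V_{v'})$, so the deficit drops by at least one.

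After $k$ rounds, either $\Lambda$ has no point of label $0$, or it has one with deficit zero. In both cases $f_m$ is constant on $\Lambda$. The algorithm therefore stops with $|S|\le k^2$.

Now run the algorithm on $v\sim\gamma$. Its choices depend on $v$ only through the features already in $S$. By induction on the rounds, the law of $v$ given the transcript is $\gamma_\Lambda$. By the stopping rule, the final transcript determines $f_m(v)$ almost surely.

Let $\Pi$ be the orthogonal projection onto the span of the final $S$. Draw an independent $\xi\sim\gamma$, and put

$$z=v-\Pi v+\Pi\xi\in v+\operatorname{span}S.$$

Given the transcript, $z$ has law $\gamma$. So $z$ still has law $\gamma$ when $v$ is conditioned on $f_m(v)=y$.

Thus, if $(w,v)$ is a source sample, then $(w,z)$ is a target sample with the same label. If the former is certified, the latter is classified correctly. Hence $\mathrm{cert}_y\le\mathrm{acc}_y$. ∎
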